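# The Price of Robustness to Unbounded Parametric Shifts in Additive-Noise Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant predictors guard against arbitrarily large dataset shifts by discarding unstable features, and lose the accuracy those features provide. We determine when this sacrifice is necessary. We consider a binary label, the log loss, and a known acyclic causal model with arbitrary nonlinear mechanisms, in which the children of the label have additive Gaussian noise whose means and variances can shift without bound. The invariant predictor is the only worst-case optimal predictor if and only if a random walk defined by the model is recurrent. Suppose that observed, stable modifiers give the label's effect on each of $k\ge3$ features a uniformly bounded conditional density. Then an explicit predictor is strictly better than the invariant predictor under every shift, and its training loss is exponentially small in $k$. For bounded i.i.d. effects of this kind, we find the exact exponent attainable by worst-case optimal predictors. It equals that of the unconstrained Bayes predictor whenever the squared mean of the effects is at most three times their variance.

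## 1 Introduction

Thams, Oberst and Sontag (2022) describe dataset shift by parametric changes to causal mechanisms, and evaluate the worst-case loss of a fixed model over a bounded set of such changes. One use of this evaluation, in their Appendix F.1, is to choose between two models. A full model is accurate on the training distribution but fails under large shifts. An invariant model ignores the unstable features and has the same modest performance everywhere. The choice depends on how large the shifts will be, which is rarely known.

We ask whether this choice has to be made. Let $R_\delta(q)$ be the loss of a predictor $q$ under shift $\delta$, with $\delta=0$ the training distribution, and let $R_{\rm inv}$ be the loss of the invariant predictor. We study

$$R_{\rm rob}:=\inf\big\{R_0(q):\ R_\delta(q)\le R_{\rm inv}\ \text{ for every }\delta\big\},\tag{1}$$

with **no bound** on $\delta$. The predictor sees one test point and has no other information about the shift. The value $R_{\rm rob}$ lies between $R_{\rm Bayes}:=\inf_qR_0(q)$ and $R_{\rm inv}$, and its position is the price of robustness.

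**Example 1** (Changes in laboratory calibration). We predict a disease $Y$ from $m$ laboratory values $W_j$. The amount by which the disease raises $W_j$ depends on a recorded patient characteristic $Z_j$, and laboratory values may affect one another. A new hospital may change the offset and the precision of every assay by any amount. Invariant methods therefore discard all of the $W_j$.

There are two obstacles to doing better. First, $R_{\rm inv}$ is the minimax loss, so the constraint in (1) has no uniform slack. Any harm done by a misleading feature must be repaid under the same shift. Second, repayment for very cautious use of the features is not enough. To approach $R_{\rm Bayes}$, the predictor must stake nearly all of its probability on them.

For the additive-noise models of Section 2, we prove the following.

1. $R_{\rm rob}=R_{\rm inv}$ exactly when a *relabelling walk* on the noise values is recurrent (Section 3.1). This is the case in all linear models.
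2. In any acyclic graph, $k\ge3$ heterogeneous effects give a predictor that beats the invariant predictor under every shift and has training loss exponentially small in $k$. The mechanisms need not be smooth or bounded (Section 3.2).
3. For $m$ bounded, heterogeneous, i.i.d. effects of variance $v$, and noise variance $\sigma^2$,
$$R_{\rm rob}=e^{o(m)}\max\big\{R_{\rm Bayes},\ e^{-mv/2\sigma^2}\big\}.$$
The upper bound extends to dependent effects (Section 3.3).
4. With bounded heterogeneous effects, a predictor that beats the invariant predictor under every shift can remain accurate under all mean shifts of norm up to $c\,m/\sqrt{\log m}$ (Section 3.4).

### 1.1 Related work

**Invariant prediction and its cost:** Invariant predictors have worst-case guarantees when unstable mechanisms may be replaced arbitrarily (Rojas-Carulla et al., 2018; Subbaswamy et al., 2019; Kühne et al., 2026). Methods that recover accuracy usually bound the shifts (Rothenhäusler et al., 2021; Oberst et al., 2021), place a prior on them (Subbaswamy et al., 2022), or use unlabelled target data (Eastwood et al., 2023; Zuo and Wang, 2026). We do none of these, and use only the parametric form of the shift.

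**Admissibility and recurrence:** That a minimax rule of constant risk can be improved everywhere is the phenomenon of Stein (1956). Portnoy (1975) and Berger (1976) exhibit it with nuisance location parameters, the closest classical setting to ours. The link with recurrence is due to Brown (1971) and Eaton (1992); see also Takanashi and McAlinn (2023). Komaki (2001) and George et al. (2006) use superharmonic priors under log loss, and (1) is a restricted Bayes problem in the sense of Hodges and Lehmann (1952). Theorem 1 adapts these ideas, and the method of Blyth (1951), to causal models that need not be location families. Our main results concern the size of the improvement, which can be nearly all of the invariant predictor's loss.

**Communication under jamming:** Effect modifiers play the role that shared randomness plays in arbitrarily varying channels (Blackwell et al., 1960; Hughes and Narayan, 1987). We borrow decoding with erasures (Forney, 1968), and test labels by a residual covariance similar to that of Shah and Peters (2020). These tools make errors rare. Lemma 2 turns rare errors into exact domination.

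## 2 Defining the price of robustness

**Notation:** The features are $X=(Z_1,W_1,\dots,Z_m,W_m)$, and $X_{<j}$ denotes the first $j-1$ pairs. Each $W_j$ is real, and each $Z_j$ is a possibly empty vector. We write $p_y=\mathbb P(Y=y)$ for $y\in\{0,1\}$, and assume $p_*=\min(p_0,p_1)>0$. All functions are measurable, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1** (Acyclic additive-noise model). For arbitrary kernels $K_j$ and functions $f_j$,

$$Z_j\sim K_j(\cdot\mid X_{<j}),\qquad W_j=f_j(Y,X_{<j},Z_j)+\varepsilon_j,\qquad j=1,\dots,m.$$

The noise $\varepsilon\in\mathbb R^m$ is independent of $Y$ and of the randomness in the kernels.

This assumption holds throughout. It describes a causal graph listed in topological order, in which the children of $Y$ are among the shifting variables $W_j$.

**Definition 1** (Unbounded robustness set). Under $\mathbb P_\delta$ the $\varepsilon_j\sim\mathcal N(a_j,s_j^2)$ are independent, where $\delta=(a_j,\log(s_j/\sigma))_{j\le m}$ ranges over $\mathbb R^{2m}$. A *mean shift* has all $s_j=\sigma$, and is indexed by $a$.

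This is a parameterized robustness set in the sense of Thams et al. (2022), in which both natural parameters of each conditional Gaussian shift. A predictor $q(y\mid x)$ has loss $R_\delta(q)=\mathbb E_\delta[-\log q(Y\mid X)]$. The invariant predictor is $q(y\mid x)=p_y$, with loss $R_{\rm inv}=-\sum_yp_y\log p_y$.

**Proposition 1.** $\inf_q\sup_\delta R_\delta(q)=R_{\rm inv}$.

Proofs of all results are in Appendix A. By Proposition 1, the predictors allowed in (1) are exactly the *worst-case optimal* ones.

Let $P_{y,\varepsilon}$ be the law of $X$ given the label and the noise value, and put

$$\ell_y(q,\varepsilon)=E_{y,\varepsilon}[-\log q(y\mid X)],\qquad \ell(q,\varepsilon)=\sum_yp_y\,\ell_y(q,\varepsilon).$$

**Definition 2** (Domination). A predictor $q$ is *dominating* if $\ell(q,\varepsilon)<R_{\rm inv}$ for every $\varepsilon\in\mathbb R^m$.

A dominating predictor is strictly better than the invariant predictor under every noise distribution, including dependent and non-Gaussian ones.

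**Definition 3** (Residuals and effects). The *residual* under label $y$ is the vector $\rho_y(x)$ with entries $w_j-f_j(y,x_{<j},z_j)$. The *effects* of the label are the entries of $\xi=\rho_0-\rho_1$. The effect $\xi_j$ is *$b$-heterogeneous* if, for every $x_{<j}$, its law under $K_j(\cdot\mid x_{<j})$ has a density bounded by $b$.

**Example 1** (Continued). Let $W_j=g_j(X_{<j},Z_j)+YZ_j+\varepsilon_j$, with arbitrary $g_j$ and with each $Z_j$ drawn afresh from a fixed law $\nu$. Then $\xi_j=Z_j$, which is $b$-heterogeneous if $\nu$ has density at most $b$.

**Remark 1** (Stable features). There may also be upstream features $X_0$, such as age, with $\mathbb P(Y\mid X_0)$ fixed. If our assumptions hold given each value of $X_0$, with common constants, our constructions can be applied conditionally. They then beat $\mathbb P(Y\mid X_0)$ at every value of $X_0$. Hence the law of $X_0$ may also change, and $\delta$ may depend on $X_0$.

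## 3 Improving on the invariant predictor under every shift

### 3.1 Deciding whether improvement is possible

**Definition 4** (Relabelling walk). From $\varepsilon\in\mathbb R^m$, choose $y\in\{0,1\}$ uniformly, draw $X\sim P_{y,\varepsilon}$, and move to

$$\rho_{1-y}(X)=\varepsilon+(2y-1)\,\xi(X).$$

Let $Q$ be the transition operator, and $G=\sum_{n\ge0}Q^n$. The walk is *recurrent* if, for every bounded Borel set $B$, it returns to $B$ with probability one from Lebesgue-almost every starting point in $B$.

Each step moves to the noise value that would explain the same observation under the other label. Given a weight $H:\mathbb R^m\to(0,\infty)$ on these explanations, define

$$q_H(y\mid x)=\frac{p_yH(\rho_y(x))}{p_0H(\rho_0(x))+p_1H(\rho_1(x))}.\tag{2}$$

**Lemma 1.** For every $\varepsilon$,

$$\ell(q_H,\varepsilon)\le R_{\rm inv}-2p_0p_1\Big(1-\frac{QH(\varepsilon)}{H(\varepsilon)}\Big)\qquad\text{and}\qquad \ell(q_H,\varepsilon)\le\frac{2\,QH(\varepsilon)}{H(\varepsilon)}.$$

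Thus $q_H$ is worst-case optimal whenever $QH\le H$. Predictors of this form detect whether any improvement exists.

**Theorem 1** (Recurrence criterion). If the relabelling walk is recurrent, every worst-case optimal predictor equals the invariant predictor almost surely under every $\mathbb P_\delta$. If it is not recurrent, there is a predictor $q_H$ with $R_\delta(q_H)<R_{\rm inv}$ for every $\delta$.

### 3.2 Constructing accurate dominating predictors

The steps of the walk can depend on its position in an arbitrary way, subject to one restriction imposed by acyclicity: the increments of coordinate $j$ do not depend on coordinate $j$ or on later coordinates. This is enough to control the walk.

**Theorem 2** (Three heterogeneous effects suffice). Suppose the effects $\xi_j$, $j\in J$, are $b$-heterogeneous, where $k=|J|\ge3$. Let $u(\varepsilon)=\exp(-\|\varepsilon_J\|^2/4\sigma^2)$ and $H=Gu$. Then $q_H$ is dominating, and for every mean shift $a$,

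$$R_a(q_H)\le2000\,e^{\|a\|^2/2\sigma^2}\,(b\sigma)^3\,\kappa^{k-3},\qquad \kappa:=\int_{-1/2}^{1/2}e^{-t^2/16b^2\sigma^2}\,dt<1.$$

In particular, $R_{\rm rob}\to0$ as $\sigma\to0$, and $R_{\rm rob}$ decays exponentially in $k$ at any fixed noise level. The number three cannot be lowered, and a single shared modifier can also be enough.

**Corollary 1** (Two directions versus three).

(a) If $\xi$ is bounded and takes values in a fixed subspace of dimension at most two, then $R_{\rm rob}=R_{\rm inv}$ for every $\sigma$.

(b) Suppose $\xi$ is a function of $Z_1$ alone, and its law has no atoms and is not concentrated on a subspace of dimension at most two. Then a dominating predictor exists for every $\sigma$, and $R_{\rm rob}\to0$ as $\sigma\to0$.

Part (a) covers every model in which the label enters additively, since $\xi$ is then constant. The full price of robustness is therefore paid in linear models, however many features they have.

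### 3.3 Computing the exact price with many features

**Assumption 2.** $|\xi_j|\le L$ for all $j$, and at least three effects are $b$-heterogeneous.

From here on, $c$ and $C$ are positive constants that depend only on $(p_*,\sigma,L,b)$, and in Theorem 4 also on $v$. They do not depend on $m$, the graph or the mechanisms.

To obtain sharp rates we start from a classifier $\psi$ that may abstain, with values in $\{0,1,\bot\}$. Its rare mistakes are repaid by using (2) when it abstains.

**Lemma 2** (From rare errors to domination). Suppose three effects are $b$-heterogeneous, and that for some $\alpha,r>0$,

$$P_{y,\varepsilon}(\psi=1-y)\le\alpha\,\mathbf 1\{\|\varepsilon\|\le r\}\qquad\text{for all }y,\varepsilon.$$

Let $A\ge\log(2/p_*)$, and suppose $\beta:=32A\alpha(1+32b^3r^3)/(p_0p_1)\le1$. Then there is a dominating predictor $q$ such that, for all $y,\varepsilon$,

$$\ell_y(q,\varepsilon)\le2e^{-A}+A\,P_{y,\varepsilon}(\psi\ne y)\qquad\text{and}\qquad \ell_y(q,\varepsilon)\le\log(1/p_y)+2\beta.$$

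Let $\mu_j(x)$ and $v_j(x)$ be the mean and variance of $\xi_j$ under $K_j(\cdot\mid x_{<j})$. The total heterogeneity is $V=\inf_x\sum_jv_j(x)$.

**Theorem 3** (The price of robustness). Let Assumption 2 hold, with $m\ge C$.

(a) There is a dominating predictor $q$ with

$$R_0(q)\le e^{C\sqrt{m\log m}}\max\big\{R_{\rm Bayes},\ e^{-V/2\sigma^2}\big\}.$$

(b) If the $\mu_j$ and $\sum_jv_j$ do not depend on $x$, then

$$R_{\rm rob}\ge e^{-C\sqrt m}\max\big\{R_{\rm Bayes},\ e^{-V/2\sigma^2}\big\}.$$

(c) If $\sum_j\big(\mu_j(x)^2+v_j(x)\big)\le4V$ for all $x$, then $R_{\rm rob}\le e^{C\sqrt{m\log m}}R_{\rm Bayes}$.

The lower bound uses only the mean shift $a=\mu$, which makes label $0$ imitate label $1$ on average. In the setting of (b), protection against this one shift costs as much, in the exponent, as protection against all shifts.

**Corollary 2** (Exact exponent). Fix $p_0$, $\sigma$ and a law $\nu$ with bounded support, bounded density, mean $\bar\mu$ and variance $v$. Consider any sequence of models in which each $\xi_j$ has law $\nu$ given every $x_{<j}$. Put $E=-\log\int e^{-t^2/8\sigma^2}\nu(dt)$. As $m\to\infty$,

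$$-\frac1m\log R_{\rm Bayes}\to E,\qquad -\frac1m\log R_{\rm rob}\to\min\Big\{E,\ \frac v{2\sigma^2}\Big\}.$$

The two exponents agree for every $\sigma$ if and only if $\bar\mu^2\le3v$.

### 3.4 Remaining accurate under large shifts

A different choice of $\psi$ gives up the exact training exponent in exchange for accuracy over a wide range of shifts.

**Theorem 4.** Let Assumption 2 hold, with $V\ge vm$ for some $v>0$ and $m\ge C$. There is a single dominating predictor $q$ such that, for every $0\le\lambda\le c\,m/\sqrt{\log m}$,

$$\exp\Big(-\frac{Cm^2}{m+\lambda^2}\Big)\ \le\ \inf_{q'}\sup_{\|a\|\le\lambda}R_a(q')\ \le\ \sup_{\|a\|\le\lambda}R_a(q)\ \le\ \exp\Big(-\frac{cm^2}{m+\lambda^2}\Big).$$

The upper bound also holds when the two labels receive different mean shifts of norm at most $\lambda$. If the noise distribution depends on the label arbitrarily, the loss of $q$ is at most $R_{\rm inv}+Cm^{-2}$.

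The infimum is over all predictors, including those tuned to $\lambda$. Label-dependent shifts include those that reverse the correlation between the label and the features.

**Remark 2** (Computation). Suppose we can sample from the $K_j$ and evaluate the $f_j$ and $\mu_j$. Then the predictors of Theorems 3 and 4 have randomized versions, with the same guarantees in expectation, that use a number of simulations polynomial in $m$ and $\|\rho_0(x)\|$ (Appendix A.8).

## 4 Illustrative example: Laboratory calibration

Take Example 1 with $\sigma=1$. The table gives the limit of $-m^{-1}\log R$, computed from Corollaries 1 and 2. The formula for the Bayes exponent does not need a density, so it also applies to the first row.

| Effect of disease | Bayes predictor | Best worst-case optimal predictor | Invariant predictor |
|---|---|---|---|
| Constant, $1/2$ | 0.031 | 0 | 0 |
| Uniform on $[0,1]$ | 0.041 | 0.041 | 0 |
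| Uniform on $[1,2]$ | 0.286 | 0.042 | 0 |

The first two rows have the same average effect. In the first, worst-case optimality forces us to discard every assay. In the second, it costs nothing in the exponent.

The Bayes predictor is not itself robust in the second row. Its log-odds are $\log(p_1/p_0)+\langle\rho_0,\xi\rangle-\|\xi\|^2/2$. If every assay is offset by $1$, these have mean $m/3+O(1)$ among healthy patients, so its loss grows linearly in $m$. Under the same shift, the predictor of Theorem 4 has loss at most $e^{-cm}$.

## 5 Conclusion

Knowing how a mechanism can shift may be enough to keep its predictive value, with no knowledge of how far it will shift. In additive-noise models, the relabelling walk decides whether any of this value can be kept. With many bounded i.i.d. heterogeneous effects, their variance decides how much.

These results have limitations. They assume a known model, and exact domination need not survive estimation error. The label is binary and the loss is the log loss. The effect modifiers must be observed and keep their mechanisms. The shifts act on additive noise, so log-odds shifts of binary features are not covered, nor are shifts that depend on the modifiers. Finally, the gain over the invariant predictor must vanish along some sequence of shifts, by Proposition 1.

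## Appendix A: Proofs

We use four known results.

- **(F1)** If $n$ independent real random variables have densities at most $b$, their sum has density at most $b\sqrt{2/n}$ (Rogozin, 1987; Ball, 1986; see Rudelson and Vershynin, 2015).
- **(F2)** A random walk in $\mathbb R^m$ with i.i.d. steps, not concentrated on a subspace of dimension at most two, has a finite expected number of visits to every bounded set (Chung and Fuchs, 1951).
- **(F3)** If martingale differences lie, given the past, in intervals of fixed lengths $c_j$, their sum is at least $t>0$ with probability at most $\exp(-2t^2/\sum_jc_j^2)$ (Azuma–Hoeffding).
- **(F4)** The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$ (Bretagnolle and Huber, 1979).

### A.1 Proof of Proposition 1

The invariant predictor gives the upper bound. For the lower bound take $a=0$, and couple the features under the two labels maximally, one variable at a time. The total variation distance $\tau$ between the two laws satisfies

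$$\tau\le\sum_j\mathbb E_\delta\big[\min(1,|\xi_j|/s_j)\mid Y=0\big].$$

The law of $\xi_j$ depends only on $s_1,\dots,s_{j-1}$. Choosing $s_1,s_2,\dots$ large in turn therefore makes $\tau$ arbitrarily small.

The two laws share a component of mass $1-\tau$. Since $-\sum_yp_y\log q(y\mid x)\ge R_{\rm inv}$ for every $x$, every predictor has $R_\delta(q)\ge(1-\tau)R_{\rm inv}$. ∎

### A.2 Proof of Lemma 1

Let $Q_yH(\varepsilon)=E_{y,\varepsilon}H(\rho_{1-y}(X))$, so that $Q=(Q_0+Q_1)/2$. Under $P_{y,\varepsilon}$ we have $\rho_y(X)=\varepsilon$. With $t=H(\rho_{1-y}(X))/H(\varepsilon)$,

$$-\log q_H(y\mid X)=\log\frac1{p_y}+\log\big(1+p_{1-y}(t-1)\big)=\log\Big(1+\frac{p_{1-y}}{p_y}\,t\Big).$$

Apply $\log(1+x)\le x$ to each expression, take expectations, and sum with weights $p_y$. The first expression gives the first bound. The second gives $\sum_yp_{1-y}Q_yH/H\le2QH/H$. ∎

### A.3 Proof of Theorem 1

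**The walk is not recurrent.** Let $B$ be a set for which recurrence fails, and let $\tau_B\ge0$ be its hitting time. Put $H(\varepsilon)=1+\Pr_\varepsilon(\tau_B<\infty)$. Then

$$(H-QH)(\varepsilon)=\mathbf 1_B(\varepsilon)\Pr_\varepsilon(\text{no return to }B).$$

This is nonnegative, and is positive on a set of positive Lebesgue measure. The noise has a positive density under every $\mathbb P_\delta$, so Lemma 1 gives $R_\delta(q_H)<R_{\rm inv}$.

**An energy inequality.** Define the σ-finite measure $M(dx)=\prod_jK_j(dz_j\mid x_{<j})\,dw_j$. Tonelli's theorem and the successive substitutions $w_j=f_j+\varepsilon_j$ give

$$\int P_{y,\varepsilon}\,d\varepsilon=M\qquad\text{for both }y.\tag{3}$$

Hence $Q$ preserves Lebesgue measure, and the law of $X$ under any $\mathbb P_\delta$ is absolutely continuous with respect to $M$. For $u\in L^2(\mathbb R^m)$ write $u_y=u\circ\rho_y$. By (3),

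$$\mathcal E(u):=\int u\,(u-Qu)\,d\varepsilon=\frac12\int(u_1-u_0)^2\,dM.$$

Let $q$ be worst-case optimal. All Gaussian averages of $\min(\ell(q,\cdot),N)$ are at most $R_{\rm inv}$. Letting the variance tend to zero and then $N\to\infty$ shows that $\ell(q,\varepsilon)\le R_{\rm inv}$ for almost every $\varepsilon$.

Put $g(x)=q(1\mid x)-p_1$. For $p\in(0,1)$ and $p+t\in[0,1]$ we have $p\log(1+t/p)\le t-pt^2/2$, because the second derivative of the left side is at most $-p$. So for almost every $\varepsilon$,

$$0\le R_{\rm inv}-\ell(q,\varepsilon)\le E_{1,\varepsilon}\big[g-\tfrac{p_*}2g^2\big]+E_{0,\varepsilon}\big[-g-\tfrac{p_*}2g^2\big].$$

Multiply by $u(\varepsilon)^2$ and integrate. With $I=\int g^2(u_0^2+u_1^2)\,dM<\infty$, equation (3) and Cauchy–Schwarz give

$$\tfrac{p_*}2\,I\le\int g\,(u_1+u_0)(u_1-u_0)\,dM\le2\sqrt{I\,\mathcal E(u)}.$$

Therefore

$$\int g^2(u_0^2+u_1^2)\,dM\le16\,\mathcal E(u)/p_*^2.\tag{4}$$

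**The walk is recurrent.** Fix a ball $B$ and $\theta\in(0,1)$, and let $u(\varepsilon)$ be the expectation of $\theta^{\tau_B}$ for the walk started at $\varepsilon$. Then $0\le u\le1$ and $u\le\sum_n\theta^nQ^n\mathbf 1_B\in L^1$, so $u\in L^2$. On $B$ we have $u=1$, and off $B$ we have $u=\theta Qu\le Qu$. Thus

$$\mathcal E(u)\le\int_B(1-Qu)\,d\varepsilon.$$

As $\theta\uparrow1$, $Qu$ increases to the return probability, which is one almost everywhere on $B$. So $\mathcal E(u)\to0$, and (4) gives $g=0$ $M$-almost everywhere on $\{\rho_0\in B\}$. The ball $B$ was arbitrary. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Spreading of the walk.** Run the walk for $n\ge1$ steps from a point $\varepsilon(0)$ with independent, possibly deterministic, coordinates. At step $t$ let $y_t$ be the label and $X^{(t)}$ the features. Realize $Z_j^{(t)}$ as a function of $X^{(t)}_{<j}$ and an independent uniform variable $U_j^{(t)}$. Let $\mathcal G_j$ be generated by all the labels, by $\varepsilon_{<j}(0)$, and by the $U_i^{(t)}$ with $i<j$ and $t\le n$.

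By induction on $t$, all of the $X^{(t)}_{<j}$ and $\varepsilon_{<j}(t)$ are $\mathcal G_j$-measurable. The displacement

$$\Delta_j=\varepsilon_j(n)-\varepsilon_j(0)=\sum_{t\le n}(2y_t-1)\,\xi_j(X^{(t)})$$

is therefore a sum of independent terms given $\mathcal G_j$. It is $\mathcal G_{j+1}$-measurable, and $\varepsilon_j(0)$ is independent of $(\mathcal G_j,\Delta_j)$.

For $j\in J$, (F1) bounds the conditional density of $\Delta_j$ by $b_n=b\sqrt{2/n}$. Integrating out the coordinates in $J$ from last to first, we find that any $\phi\ge0$ depending only on $\varepsilon_J$ satisfies

$$Q^n\phi\le b_n^{|J|}\int_{\mathbb R^J}\phi.\tag{5}$$

**Domination.** Since $k\ge3$, (5) shows that $H=Gu$ is finite. Also $H-QH=u>0$, so $q_H$ is dominating by Lemma 1.

**Accuracy.** Take $\varepsilon(0)\sim\mathcal N(a,\sigma^2I)$. The second bound of Lemma 1, together with $H\ge u$, gives

$$R_a(q_H)\le2\sum_{n\ge1}\mathbb E\,\frac{u(\varepsilon(n))}{u(\varepsilon(0))}.\tag{6}$$

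The ratio is the product over $j\in J$ of $F_j=\exp\big(-(2\varepsilon_j(0)\Delta_j+\Delta_j^2)/4\sigma^2\big)$. The Gaussian integral over $\varepsilon_j(0)$ gives

$$\mathbb E[F_j\mid\mathcal G_j]=e^{a_j^2/2\sigma^2}\,\mathbb E\big[e^{-(\Delta_j+2a_j)^2/8\sigma^2}\mid\mathcal G_j\big].$$

Among densities bounded by $b_n$, the last expectation is largest for the uniform density on an interval of length $1/b_n$ centred at $-2a_j$. It is thus at most

$$\kappa_n=\int_{-1/2}^{1/2}e^{-nt^2/16b^2\sigma^2}\,dt\le\min\big\{\kappa,\ 4b\sigma\sqrt{\pi/n}\big\}.$$

The factors $F_i$ with $i<j$ are $\mathcal G_j$-measurable. Removing factors from last to first,

$$R_a(q_H)\le2e^{\|a\|^2/2\sigma^2}\sum_{n\ge1}\kappa_n^k\le2e^{\|a\|^2/2\sigma^2}\kappa^{k-3}(4\sqrt\pi\,b\sigma)^3\sum_{n\ge1}n^{-3/2}.$$

The numerical constant is below $2000$. ∎

**Corollary 1(a).** Let $\Pi$ be the orthogonal projection onto the subspace, and suppose $\|\xi\|\le\Lambda$. For $N>\max(2\Lambda,1)$, let $\chi(t)$ equal $1$ on $[0,N]$, equal $2-\log t/\log N$ on $[N,N^2]$, and vanish beyond. Fix $r$, and put

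$$u(\varepsilon)=\chi(\|\Pi\varepsilon\|)\,\mathbf 1\{\|\varepsilon-\Pi\varepsilon\|\le r\}.$$

A step of the walk leaves the indicator unchanged. From $\|\Pi\varepsilon\|=t$ it changes $\chi$ by at most $2\Lambda/(t\log N)$, and only if $N/2\le t\le2N^2$. Integrating in at most two dimensions gives $\mathcal E(u)=O(1/\log N)$. Let $N\to\infty$ in (4), and then $r\to\infty$. Every worst-case optimal predictor has $g=0$ almost everywhere.

**Corollary 1(b).** The walk now has i.i.d. steps $\pm\xi$. By (F2), translation invariance and the strong Markov property, the expected number of visits to a unit cube is bounded uniformly over cubes and starting points. Hence $H=Gu$ is finite for $u(\varepsilon)=e^{-\|\varepsilon\|^2/4\sigma^2}$, and $q_H$ is dominating.

The displacement $\Delta(n)$ is independent of the starting point, so (6) gives

$$R_0(q_H)\le2\sum_{n\ge1}\mathbb E\,e^{-\|\Delta(n)\|^2/8\sigma^2}.$$

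The same bound on visits makes this sum finite. As $\sigma\downarrow0$ it decreases to $2\sum_n\Pr(\Delta(n)=0)$, which is zero because the steps have no atoms. ∎

### A.5 Proof of Lemma 2

Let $h(\varepsilon)=(1+\|\varepsilon\|/r)^{-4}$. This is at most the same function of the three heterogeneous coordinates, whose integral over $\mathbb R^3$ is $4\pi r^3/3$. By (5),

$$Q^nh\le12\,b^3r^3n^{-3/2}\quad(n\ge1),\qquad Gh\le1+32\,b^3r^3.\tag{7}$$

Put $\theta=32A\alpha/(p_0p_1)$ and $H=1+\theta\,Gh$. Then $1\le H\le1+\beta\le2$ and $H-QH=\theta h$. Lemma 1 and (2) give

$$\ell(q_H,\varepsilon)\le R_{\rm inv}-32A\alpha\,h(\varepsilon),\qquad q_H(y\mid x)\ge\frac{p_y}{1+\beta}\ge e^{-A}.$$

Define $q=q_H$ where $\psi$ abstains, and $q(\psi(x)\mid x)=1-e^{-A}$ elsewhere.

When $\psi$ is correct, $q$ gives the true label at least as much probability as $q_H$ does, since $q_H$ gives the other label at least $e^{-A}$. When $\psi$ is wrong, the loss is $A$. Therefore

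$$\ell_y(q,\varepsilon)\le\ell_y(q_H,\varepsilon)+A\alpha\,\mathbf 1\{\|\varepsilon\|\le r\}.\tag{8}$$

The indicator is at most $16h(\varepsilon)$, so

$$\ell(q,\varepsilon)\le R_{\rm inv}-16A\alpha\,h(\varepsilon)<R_{\rm inv}.\tag{9}$$

The loss of $q$ is at most $2e^{-A}$ when $\psi$ is correct, and at most $A$ always. This gives the first stated bound. The second follows from (8), from $q_H(y\mid x)\ge p_y/(1+\beta)$, and from $A\alpha\le\beta$. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

**A test for each label.** Let $\zeta=\xi-\mu$, which is a function of $x$. The kernels $K_j$ do not depend on the label or the noise, so the $\zeta_j$ are martingale differences under every $P_{y,\varepsilon}$. Put $T_y=\langle\rho_y,\zeta\rangle$. Under $P_{y,\varepsilon}$ we have $T_y=\langle\varepsilon,\zeta\rangle$, and (F3) gives

$$P_{y,\varepsilon}(|T_y|\ge z)\le2\exp\big(-z^2/2L^2\|\varepsilon\|^2\big),\qquad z>0.\tag{10}$$

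Let $t=L\sqrt{14\log m}$, and say that $y$ is *rejected* if $|T_y|>t\|\rho_y\|$. For every $\varepsilon$, the true label is rejected with probability at most $2m^{-7}$.

In this section and the next we apply Lemma 2 with

$$\alpha=3m^{-7},\qquad r=m,\qquad A=m^2.\tag{11}$$

Then $\beta\le Cm^{-2}$, and the numerical conditions of the lemma hold for $m\ge C$.

**Part (a).** Put

$$D=\sum_j(\xi_j^2-\mu_j^2)=2\langle\xi,\zeta\rangle-\|\zeta\|^2.$$

Given the past, the $j$th term has mean $v_j$ and lies in an interval of length $L^2$. Call $x$ *atypical* if $D<V-d$, where $d=2L^2\sqrt{m\log m}$. By (F3), this has probability at most $m^{-8}$ under every $P_{y,\varepsilon}$.

Let $\hat y$ be the Bayes classifier of the training distribution. Set $\psi=\hat y$ if both of the following hold, and abstain otherwise:

- $\|\rho_{1-\hat y}\|\le m$;
- $1-\hat y$ is rejected, or $x$ is atypical.

Under $P_{y,\varepsilon}$, the event $\psi=1-y$ requires $\|\varepsilon\|\le m$, and requires that $y$ is rejected or $x$ is atypical. So Lemma 2 applies, and gives a dominating $q$ with

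$$R_0(q)\le2e^{-m^2}+m^2\,\mathbb P_0(\psi\ne Y).\tag{12}$$

Choose $C_1$ so that $\mathbb P_0(\|\varepsilon\|>C_1\sqrt m)\le e^{-mL^2/2\sigma^2}$. This is at most $e^{-V/2\sigma^2}$, since $V\le mL^2$. Off that event, both residuals have norm at most $(C_1+L)\sqrt m\le m$. Thus $\psi\ne Y$ implies that $\hat y\ne Y$, or $\|\varepsilon\|>C_1\sqrt m$, or the event

$$\mathcal F=\{D\ge V-d,\ |T_{1-Y}|\le d'\},\qquad d'=t(C_1+L)\sqrt m.$$

A misclassification costs the Bayes predictor at least $\log2$, so $\mathbb P_0(\hat y\ne Y)\le R_{\rm Bayes}/\log2$.

To bound $\mathcal F$, condition on $Y=1$. The case $Y=0$ is the same with $\varepsilon$ replaced by $-\varepsilon$ in the formulas below. We have $T_0=\langle\varepsilon,\zeta\rangle+\langle\xi,\zeta\rangle$, so on $\mathcal F$,

$$-\langle\varepsilon,\zeta\rangle-\tfrac12\|\zeta\|^2\ge\tfrac12D-d'\ge\tfrac12(V-d)-d'.$$

In training, $\varepsilon_j\sim\mathcal N(0,\sigma^2)$ is independent of $\zeta_j$ and of the past. Hence $\exp\big((-\langle\varepsilon,\zeta\rangle-\frac12\|\zeta\|^2)/\sigma^2\big)$ has mean one, and Markov's inequality gives

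$$\mathbb P_0(\mathcal F)\le\exp\big(-(V-d-2d')/2\sigma^2\big).$$

Since $d+2d'\le C\sqrt{m\log m}$, substituting the three bounds in (12) proves (a).

**Part (b).** Clearly $R_{\rm rob}\ge R_{\rm Bayes}$. Let $P'$ be the law of $X$ given $Y=0$ under the mean shift $a=\mu$, and let $P''$ be its training law given $Y=1$. Under $P'$ we have $\rho_0=\mu+\sigma\omega$, with $\omega$ standard Gaussian, and so $\rho_1=\sigma\omega-\zeta$. Therefore

$$\log\frac{dP'}{dP''}=\frac V{2\sigma^2}+\sum_j\Big(\frac{\zeta_j^2-v_j}{2\sigma^2}-\frac{\omega_j\zeta_j}\sigma\Big).$$

The sum is a martingale with variance at most $Cm$. By Chebyshev's inequality, it is at most $C\sqrt m$ with $P'$-probability at least $3/4$.

Let $q$ be worst-case optimal. Then $p_0E_{P'}[-\log q(0\mid X)]\le R_{\rm inv}\le\log2$, so $q(0\mid X)\ge4^{-1/p_0}$ with $P'$-probability at least $1/2$.

The intersection of these two events has $P''$-probability at least $\frac14e^{-V/2\sigma^2-C\sqrt m}$. On it, $-\log q(1\mid X)\ge q(0\mid X)\ge4^{-1/p_0}$. Hence $R_0(q)\ge c\,e^{-V/2\sigma^2-C\sqrt m}$, which proves (b).

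**Part (c).** Let $\bar P$ generate the features with $W_j=f_j(0,X_{<j},Z_j)+\xi_j/2+\sigma\omega_j$. Its log-likelihood ratios against the training laws of the two labels are

$$\frac{\|\xi\|^2}{8\sigma^2}\pm\frac{\langle\omega,\xi\rangle}{2\sigma}.$$

The conditional means of the $\xi_j^2$ sum to at most $4V$. By Chebyshev's inequality, both ratios are at most $V/2\sigma^2+C\sqrt m$ with $\bar P$-probability at least $1/2$.

Every predictor satisfies $-\log q(0\mid x)-\log q(1\mid x)\ge\log4$. Changing measure on the event above gives $R_{\rm Bayes}\ge c\,e^{-V/2\sigma^2-C\sqrt m}$. Now apply (a). ∎

**Corollary 2.** Given either label, the pairs $(\xi_j,\varepsilon_j)$ are i.i.d. in training, with independent entries. The Bayes predictor has loss $\log\big(1+(p_{1-Y}/p_Y)e^{-\Lambda}\big)$, where the log-likelihood ratio $\Lambda$ of the true label is $\mathcal N(\|\xi\|^2/2\sigma^2,\|\xi\|^2/\sigma^2)$ given $\xi$. Using $\log(1+x)\le\sqrt x$,

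$$R_{\rm Bayes}\le C\,\mathbb E\,e^{-\Lambda/2}=C\,\mathbb E\,e^{-\|\xi\|^2/8\sigma^2}=Ce^{-mE}.$$

Conversely, the lower bound on the Gaussian tail and $\|\xi\|\le L\sqrt m$ give

$$R_{\rm Bayes}\ge c\Pr(\Lambda\le0)\ge c\,m^{-1/2}e^{-mE}.$$

This proves the first limit. Theorem 3(a) and (b), with $V=mv$, give the second.

Finally, Jensen's inequality gives $\sigma^2E\le(\bar\mu^2+v)/8$, with equality in the limit $\sigma\to\infty$. So $E\le v/2\sigma^2$ for all $\sigma$ exactly when $\bar\mu^2\le3v$. ∎

### A.7 Proof of Theorem 4

**Upper bound.** Let $\hat y$ be a label that minimizes $|T_y|$. Set $\psi=\hat y$ if $1-\hat y$ is rejected and $\|\rho_{1-\hat y}\|\le m$, and abstain otherwise. As before, Lemma 2 applies with the parameters (11). Its second bound holds for each label separately, which gives the claim about arbitrary label-dependent noise.

We have $T_0-T_1=\sum_j\xi_j\zeta_j$. The terms have conditional means $v_j$ and are bounded by $2L^2$. By (F3), $T_0-T_1\ge vm/2$ except with probability $e^{-cm}$.

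Choose $c_1$ so small that, for $m\ge C$, the bound $\|\varepsilon\|\le2c_1m/\sqrt{\log m}$ implies

$$\|\varepsilon\|+L\sqrt m\le\min\{m,\ vm/4t\}.$$

For such $\varepsilon$, suppose that $T_0-T_1\ge vm/2$ and $|T_y|<vm/4$. Then $|T_{1-y}|>vm/4\ge t\|\rho_{1-y}\|$, and so $\psi=y$. By (10),

$$P_{y,\varepsilon}(\psi\ne y)\le e^{-cm}+2\exp\big(-v^2m^2/32L^2\|\varepsilon\|^2\big).$$

Now let $\|a\|\le\lambda\le c_1m/\sqrt{\log m}$. Except with probability $e^{-m/2}$, we have $\|\varepsilon\|\le\lambda+2\sigma\sqrt m\le2c_1m/\sqrt{\log m}$. Lemma 2 then bounds the expected loss, for each label separately, by

$$Cm^2\exp\big(-c_2m^2/(m+\lambda^2)\big),$$

where $c_2$ does not depend on $c_1$. For large $m$ we have $m^2/(m+\lambda^2)\ge(\log m)/2c_1^2$. After decreasing $c_1$, the factor $Cm^2$ is absorbed by halving $c_2$.

**Lower bound.** Draw $a\sim\mathcal N(0,\tau^2I)$ with $\tau^2=\lambda^2/(C_2m)$. Choose $C_2$ so that

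$$\Pr(\|a\|>\lambda)\le\tfrac{p_*}4e^{-mL^2/2\sigma^2}.$$

Averaged over $a$, the noise is $\mathcal N(0,(\sigma^2+\tau^2)I)$. By the chain rule, the divergence between the feature laws of the two labels is at most

$$\mathcal K=\frac{mL^2}{2(\sigma^2+\tau^2)}\le\frac{Cm^2}{m+\lambda^2}.$$

By (F4), thresholding any predictor $q'$ at $1/2$ has average error at least $\frac{p_*}2e^{-\mathcal K}$. Some $a$ with $\|a\|\le\lambda$ therefore gives error at least $\frac{p_*}4e^{-\mathcal K}$, and each error costs at least $\log2$. The constant factor is absorbed in the exponent, since $m^2/(m+\lambda^2)\ge1$ in the stated range. ∎

### A.8 Proof of Remark 2

Only $H=1+\theta\,Gh$ in the proof of Lemma 2 needs to be approximated. Replace $H(\rho_y)$ by an estimate $\hat H_y$, clipped to $[1,1+\beta]$, with

$$\mathbb E\,|\hat H_y-H(\rho_y)|\le\frac{p_0p_1}{68}\,\theta\,h(\rho_y).$$

By (7), truncating the series for $Gh$ after $N$ steps has error at most $24b^3r^3N^{-1/2}$. The sum of $h$ along one simulated path lies in $[0,N+1]$. So polynomially many paths of polynomial length achieve the required accuracy.

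The log loss of (2) is 1-Lipschitz in each of its two weights on $[1,2]$. Since $\|\xi\|\le r$ for $m\ge C$, we also have $h(\rho_{1-y})\le16h(\rho_y)$. The added loss is therefore at most $\frac{17}{68}p_0p_1\theta\,h(\varepsilon)=8A\alpha\,h(\varepsilon)$, which is half the slack in (9). The other two bounds of Lemma 2 use only that the weights lie in $[1,1+\beta]$. ∎
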